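\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\supp}{\operatorname{supp}}

\title{\textbf{Sequential Column Subsampling for High-Dimensional\\
Robust Estimation: The Minimax Rate Without the Logarithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

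\begin{document}
\maketitle

\begin{abstract}
We consider $s$-sparse regression with $n$ observations, $p$ sub-Gaussian covariates and heavy-tailed noise of variance $\sigma^2$. Mittal and Chauhan bound the error of the Huber-Lasso on a subsample of $m\gtrsim s\log(p/\delta)$ rows by $O(\sigma\sqrt{s\log(p/\delta)/m})$. We show that an adaptively shaped subsample with the same number $mp$ of entries removes $\log p$ from both the subsampling error and the size requirement. For $m\gtrsim s+\log(1/\delta)$ and $n\gtrsim s\log(ep/s)$, our estimator has error of order
\[
\sigma\sqrt{\frac{s+\log(1/\delta)}{m}}+\sigma\sqrt{\frac{s\log(ep/s)}{n}}
\]
with probability $1-\delta$, whatever the magnitudes of the coefficients (Theorem~\ref{thm:main}). We prove a matching lower bound for all adaptive procedures, and show that procedures confined to $m$ rows or to a non-adaptive pattern must pay the logarithm (Theorem~\ref{thm:lower}). In particular, the full-sample minimax rate is attainable from an $O(1/\log(ep/s))$ fraction of the design. When $p$ is large and no nonzero coefficient is below order $\sigma\sqrt{\log m/m}$, an $O(m/n)$ fraction suffices (Theorem~\ref{thm:instance}). The upper bounds extend to an unknown fraction of contaminated observations (Theorem~\ref{thm:cont}).
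\end{abstract}

\section{Introduction}

Subsampling is used when processing all $np$ entries of a design matrix is too expensive. For sparse regression with heavy-tailed noise, the main theorem of \citet[Theorem~4.6]{mittal} states that a weighted Huber-Lasso with threshold $\tau$, fitted on $m$ sampled rows, satisfies
\begin{equation}\label{eq:old}
\|\hth-\ts\|_2\lesssim\tau\sqrt{\frac{s\log(p/\delta)}{m}}
\qquad\text{when}\qquad m\gtrsim s\log(p/\delta).
\end{equation}
They complement it with a lower bound for estimators that are given $m$ complete observations.

An adaptive sampler is in a better position than such an estimator. It has access to all $n$ rows, and both algorithms of \citet{mittal} in fact pass over the entire design. Nothing obliges it to arrange its $mp$ entries in an $m\times p$ rectangle. This paper determines, up to constants, the best accuracy obtainable from $mp$ entries. Every entry that our method inspects is charged to this budget, including those used to choose the subsample.

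\paragraph{Related work.}
\emph{Robust full-sample methods.}
The Huber-Lasso has been analysed by \citet{sun}, \citet{dalalyan} and \citet{chinot}. On $m$ complete observations, \citet{sasai} obtain the rate $\sqrt{(s\log(p/s)+\log(1/\delta))/m}$, plus $\varepsilon\sqrt{\log(1/\varepsilon)}$ under response contamination. Without contamination this is the optimal rate known from the Gaussian theory \citep{raskutti,bellec}, and it is the benchmark that we improve. Our Lemma~\ref{lem:regular} collects standard estimates from this literature and uses the small-ball method of \citet{mendelson}.

\emph{Subsampling.}
Leverage sampling \citep{ma} and data selection \citep{hanneke} choose rows after examining the full design. \citet{chasiotis} combine row selection with a variable selection step.

\emph{Limited attribute observation.}
Regression from selected entries was studied by \citet{cesa} and \citet{hazan}. The closest upper bound is due to \citet{murata}. With bounded covariates and sub-Gaussian noise, their method reaches squared error $\alpha$ from $\tilde O(ps^2+ps\sigma^2/\alpha)$ entries, where $\tilde O$ hides factors of $\log p$. Our bound is $O(ps+ps\sigma^2/\alpha)$ at constant confidence, and it needs no more rows, up to a constant, than a full-data estimator does. They also obtain an acceleration when the smallest coefficient is large, which is a precursor of Theorem~\ref{thm:instance}.

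\emph{Greedy selection.}
Alternating between selection and a full refit is classical \citep{shalev}. \citet{rakoto} and \citet{saad} carry out the selection with bandit algorithms. The latter prove support recovery for bounded data under an irrepresentable condition, using confidence widths that contain $\log p$. We use the same architecture with a different test and schedule.

\emph{Adaptive sensing.}
The idea that early elimination of null coordinates saves a factor $\log p$ comes from distilled sensing and sequential thresholding \citep{haupt,malloy,castro}. There each coordinate of the signal can be measured directly. In regression the columns are correlated, the undiscovered signal acts as noise of arbitrary size, and the pool of rows is finite. Our lower bound follows the strategy of \citet{arias} and \citet{castro}, adapted to a design that the sampler does not control.

\paragraph{Contributions.}
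\begin{enumerate}\setlength\itemsep{1pt}
\item An estimator that improves the rate and the size requirement in \eqref{eq:old} at the same number of entries (Theorem~\ref{thm:main}). The gain can reach order $\sqrt{n/m}$ for signals without very small coefficients (Theorem~\ref{thm:instance}).
\item A lower bound that matches in $m$, $n$, $p$, $s$ and $\delta$, and a separation from row-wise and non-adaptive sampling (Theorem~\ref{thm:lower}).
\item Weights in $[1/2,3/2]$ under which the $m$-row Huber-Lasso itself has the improved rate (Proposition~\ref{prop:bridge}).
\item Guarantees under two contamination models, with no tuning to the contamination level (Theorem~\ref{thm:cont}).
\end{enumerate}

\section{Problem Statement}

The data are $(x_i,y_i)\in\R^p\times\R$, $i\le n$, with
\begin{equation}\label{eq:model}
y_i=x_i^\top\ts+\xi_i,\qquad S=\supp(\ts),\qquad |S|\le s,\qquad 1\le s\le p.
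\end{equation}
A \emph{procedure} reads entries $x_{ij}$ or $y_i$ one at a time and then outputs an estimate. Each choice may depend on the values read so far and on independent random numbers. A subsample of $m$ rows contains $mp$ design entries, so we express budgets in the form $mp$. Our upper bounds count responses and repeated reads. Our lower bounds give both away for free.

For $A\subset[p]$, the vector $v_A$ agrees with $v$ on $A$ and vanishes elsewhere. The Huber loss $\rho_\tau$ is defined by $\rho_\tau(0)=0$ and $\rho_\tau'(u)=\psi_\tau(u)=\max\{-\tau,\min\{u,\tau\}\}$.

\section{Proposed Algorithms}

The inputs are $m$, $\tau$ and an integer $L$ that plays the role of $\log(ep/s)$. The constants $C_\lambda,C_1,\beta,D,C_B$ are fixed in Section~\ref{sec:theory}. Permute the rows uniformly at random and put
\[
M=\max\{p,mL\},\quad N=\min\{n,M\},\quad
\cL_k(\theta)=\frac1k\sum_{i\le k}\rho_\tau(y_i-x_i^\top\theta),\quad
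\lambda_k=C_\lambda\tau\sqrt{L/k}.
\]
The method maintains a growing set $A$ of columns, each of which has been read on the first $N$ rows. The corresponding fit is
\begin{equation}\label{eq:fit}
\hth(A)\in\arg\min\{\cL_N(\theta)+\lambda_N\|\theta\|_1:\ \supp(\theta)\subset A\}.
\end{equation}
Its \emph{residual scale} $\hat r(A)$ is the maximum of $\tau$ and the $\lceil\beta N\rceil$-th largest of the numbers $|y_i-x_i^\top\hth(A)|$, $i\le N$. Ties are broken by a fixed measurable rule throughout.

\subsection{Sequential Screening of Columns}

Algorithm~\ref{alg:round} tests each column outside $A$ for correlation with the clipped residuals. An uncorrelated column is dropped after $O(1)$ batches on average, so we never pay for a union bound over $p$ columns. The second-moment clause gives a sub-Gaussian bound on the probability of dropping a correlated column, although only a variance bound is available given the data.

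\begin{algorithm}[H]
\small
\caption{$\textsc{Round}(A,\ell)$, with batch size $\ell$}\label{alg:round}
$\nu\leftarrow2C_1\tau$,\quad $h\leftarrow\max\{\lambda_N,\,8\nu/\sqrt\ell\}$\;
\For{each $j\notin A$, independently}{
  Set a counter to $1$\;
  \While{the counter is positive and fewer than $\lceil4M/\ell\rceil$ batches have been drawn}{
    Draw a batch $I_1,\dots,I_\ell$ uniformly from $[N]$ with replacement\;
    $Z_k\leftarrow\psi_\tau(y_{I_k}-x_{I_k}^\top\hth(A))\,x_{I_kj}$ for $k\le\ell$\;
    Raise the counter by $1$ if $|\sum_kZ_k|>\ell h$ or $\sum_kZ_k^2>16\ell\nu^2$, and otherwise lower it by $1$\;
  }
  Admit $j$ if the counter is positive\;
}
Add the admitted columns to $A$, read them on the first $N$ rows, and recompute $\hth(A)$\;
\end{algorithm}

\subsection{Sequential Column Subsampling (SCS)}

\begin{algorithm}[H]
\small
\caption{Sequential Column Subsampling (SCS)}\label{alg:scs}
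\KwIn{Access to the data, $m$, $\tau$, $L$}
\emph{Pilot.} Compute $\tilde\theta\in\arg\min_\theta\{\cL_m(\theta)+\lambda_m\|\theta\|_1\}$\;
Let $A$ index the $\min\{p,\lfloor9mp/M\rfloor\}$ largest $|\tilde\theta_j|$, and compute $\hth(A)$\;
\emph{Phase I.} $\ell\leftarrow1$, $r\leftarrow\hat r(A)$\;
\While{$\ell$ plus the batch sizes of all earlier rounds is at most $m$}{
  $\textsc{Round}(A,\ell)$\;
  If $\hat r(A)\le r/2$, \emph{restart} with $r\leftarrow\hat r(A)$ and $\ell\leftarrow1$. Otherwise $\ell\leftarrow2\ell$\;
}
\emph{Phase II.} Let $H=\lfloor\log_2m\rfloor$. For $a=H,H-1,\dots,0$, run $\textsc{Round}(A,\lceil2^{-a}m\rceil)$ $D$ times\;
\emph{Phase III.} Run $\textsc{Round}(A,\lceil m/H\rceil)$ $2DH$ times\;
\Return $\hth=\hth(A)$\;
\emph{Cap.} If the number of reads is ever about to exceed $C_Bmp$, stop and return the latest fit\;
\end{algorithm}

Phase I reduces the undiscovered signal to the noise level. Its restarts keep the cost independent of $\|\ts\|_2/\tau$. Phase II yields the minimax rate, and Phase III is needed only for Theorem~\ref{thm:instance}. The batch sizes satisfy
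\begin{equation}\label{eq:sumell}
\ell\le m\le N,\qquad \sum_{\text{rounds}}\ell\le m+4Dm+4Dm\le9Dm.
\end{equation}
Thus SCS solves $O(m)$ convex programs and spends $O(mp)$ operations on screening.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Sub-Gaussian design]\label{as:design}
The $x_i$ are i.i.d.\ and centred. For every unit vector $v$, $\|x_i^\top v\|_{\psi_2}\le K$ and $\E(x_i^\top v)^2\ge\kappa>0$.
\end{assumption}

\begin{assumption}[Heavy-tailed noise]\label{as:noise}
The $\xi_i$ are i.i.d., independent of the design, and $\Prob(|\xi_i|\le\tau/2)\ge\pi_0>0$.
\end{assumption}

All constants are positive and depend only on $(K,\kappa,\pi_0)$. The unnumbered constants $c,C$ may change from line to line. Fix $\delta\in(0,1)$ and put $t=\log(20/\delta)$.

\begin{assumption}[Sizes]\label{as:size}
We have $\log(ep/s)\le L\le3\sqrt{p/s}$, $C_0(s+t)\le m\le n$ and $n\ge C_0sL$. In addition, at least one of the following holds:
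\[
\text{(a)}\ \ \Prob(|\xi_i|>\tau/2)\le c_0,\qquad\qquad\text{(b)}\ \ m\ge C_0sL.
\]
\end{assumption}

The value $L=\lceil\log(ep/s)\rceil$ is always admissible, because $\log^2(eu)\le2u$ for $u\ge1$. The value $L=\lceil\log(ep)\rceil$ requires no knowledge of $s$ and is admissible when $s\le2p/\log^2(ep)$. If $\E\xi_i^2\le\sigma^2$, then Assumption~\ref{as:noise} and case (a) hold with $\pi_0=1/2$ and $\tau=2\sigma/\sqrt{c_0}$. Case (b) covers arbitrary $\tau$ and $\pi_0$ under the size condition in \eqref{eq:old}. The lower bound on the covariance is part of the problem statement of \citet{mittal}, although they express their constant through a sparse eigenvalue.

\subsection{Key Lemmas}

For $k\in\{m,N\}$ let
\[
\|Xv\|_k^2=\frac1k\sum_{i\le k}(x_i^\top v)^2,\qquad
\mu_k=\sqrt{\frac Lk},\qquad \eta_k=\sqrt{\frac{sL+t}{k}}+\omega .
\]
The parameter $\omega\in[0,1/C_0]$ is zero in the uncontaminated model. We carry it along for use in Section~\ref{sec:cont}. Note that
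\begin{equation}\label{eq:eta}
\mu_k\sqrt s\le\eta_k,\qquad \eta_N\le\eta_m,\qquad
\eta_N\le\sqrt{\frac{s+t}{m}+\frac{sL}{n}}+\omega .
\end{equation}
We call the first $k$ rows \emph{regular} if the following hold for all $v\in\R^p$.
\begin{itemize}\setlength\itemsep{1pt}
\item[(R1)] $\|Xv\|_k\le C_1(\|v\|_2+\mu_k\|v\|_1)$.
\item[(R2)] $|\langle\nabla\cL_k(\ts),v\rangle|\le C_1\tau(\eta_k\|v\|_2+\mu_k\|v\|_1)$.
\item[(R3)] If $\mu_k\|v\|_1\le c_1\|v\|_2$, at least $\beta k$ of these rows satisfy $|\xi_i|\le\tau/2$ and $|x_i^\top v|\ge c_1\|v\|_2$.
\item[(R4)] In case (a), at most $\beta k/2$ of these rows satisfy $|\xi_i|>\tau/2$.
\end{itemize}

The constants are chosen in the following order. Lemma~\ref{lem:regular} fixes $c_1,\beta\le1\le C_1$, and we set $c_0=\beta/8$ and $C_\lambda=16C_1^2/c_1$. The constants of Lemmas~\ref{lem:fit} and~\ref{lem:progress}, and $D$, come next. Then $\eta_\star\le1$ is taken small enough, and finally $C_B$ and $C_0$ large enough. By \eqref{eq:eta}, this makes $\eta_N\le\eta_\star$.

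\begin{lemma}[Regularity]\label{lem:regular}
Under Assumptions~\ref{as:design}--\ref{as:size}, if $\eta_k\le\eta_\star$, the first $k$ rows are regular with probability at least $1-4e^{-t}$.
\end{lemma}

\begin{proof}
For an integer $d\ge s$ let $\|z\|_{(d)}=\max_{|J|\le d}\|z_J\|_2$. Separating the $d$ largest coordinates of $z$ from the others gives
\begin{equation}\label{eq:topd}
|\langle z,v\rangle|\le\|z\|_{(d)}\bigl(\|v\|_2+\|v\|_1/\sqrt d\bigr).
\end{equation}
With $d'=\min\{d,p\}$, take a $1/4$-net of the unit sphere of each $d'$-dimensional coordinate subspace. The nets can be chosen with at most $(9ep/d')^{d'}\le e^{4dL}$ points in total. Hence, if all unit-direction marginals of a random vector $Z$ have $\psi_2$-norm at most $K'$,
\begin{equation}\label{eq:net}
\Prob\bigl(\|Z\|_{(d)}>CK'\sqrt{dL+u}\bigr)\le e^{-u}\qquad(u\ge0).
\end{equation}

\emph{(R1).} Take $d=\lfloor k/L\rfloor\ge s$. For a unit vector $v$, Chernoff's bound gives $\Prob(\|Xv\|_k^2>6K^2)\le2^ke^{-6k}\le e^{-5k}$. By a union bound over the nets, $\|Xv\|_k\le4K$ for all $d$-sparse unit vectors, except with probability $e^{-k}\le e^{-t}$. Now apply \eqref{eq:topd} to $z=k^{-1/2}\sum_iu_ix_i$ and maximize over unit vectors $u\in\R^k$.

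\emph{(R2).} The vectors $\psi_\tau(\xi_i)x_i$ are independent and $\tau K$-sub-Gaussian. They are centred because $x_i$ is centred and independent of $\xi_i$. Take $d=\lceil k\eta_k^2/L\rceil\ge s$, so that $dL+t\le3k\eta_k^2$ and $\eta_k/\sqrt d\le\mu_k$. By \eqref{eq:net}, except with probability $e^{-t}$,
\begin{equation}\label{eq:scored}
\|\nabla\cL_k(\ts)\|_{(d)}\le C\tau\eta_k .
\end{equation}
Then \eqref{eq:topd} gives (R2).

\emph{(R3).} Let $a=\sqrt{\kappa/8}$ and $f(u)=\min\{1,(|u|/a-1)_+\}$. By the Paley--Zygmund inequality, $\E f(x_i^\top v)\ge\Prob(|x_i^\top v|\ge2a)\ge\beta_0$ for all unit $v$ and some constant $\beta_0$. Put $\beta=\pi_0\beta_0/3$. Let $b:\R\to[0,1]$ be a fixed function with $\E b(\xi_i)\ge\pi_0$, and let $T$ be the set of unit vectors with $\mu_k\|v\|_1\le c_1$. We use symmetrization with random signs $\zeta_i$, contraction and the bounded-differences inequality \citep{blm}. Except with probability $e^{-t}$, the averages $k^{-1}\sum_ib(\xi_i)f(x_i^\top v)$, $v\in T$, differ from their means by at most
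\[
\frac Ca\,\E\sup_{v\in T}\Bigl|\frac1k\sum_i\zeta_ix_i^\top v\Bigr|+\sqrt{\frac tk}
\le C\sqrt{\frac{sL}k}\Bigl(1+\frac{c_1}{\mu_k\sqrt s}\Bigr)+\sqrt{\frac tk}
\le C(\eta_k+c_1).
\]
Here we used \eqref{eq:topd} and \eqref{eq:net} with $d=s$, and $C$ does not depend on $c_1$. For $c_1\le a$ and $\eta_\star$ small enough, we obtain
\begin{equation}\label{eq:smallball}
\frac1k\sum_{i\le k}b(\xi_i)\mathbf 1\{|x_i^\top v|\ge c_1\}\ge2\beta\qquad\text{for all }v\in T.
\end{equation}
The choice $b(u)=\mathbf 1\{|u|\le\tau/2\}$ gives (R3) with $2\beta$ in place of $\beta$.

\emph{(R4).} By Hoeffding's inequality, the fraction in question is at most $c_0+\sqrt{t/k}\le\beta/4$, except with probability $e^{-t}$.
\end{proof}

We measure progress by the norm of the part of the signal that $A$ misses:
\[
R=\|\ts_{A^c}\|_2,\qquad \gamma=\min\{1,R/\tau\}.
\]
Neither quantity increases during the algorithm. The next lemma is deterministic and holds for every $A$, which is what allows the same rows to be reused in all rounds.

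\begin{lemma}[Restricted fit]\label{lem:fit}
Suppose that the first $k$ rows are regular and $\eta_k\le\eta_\star$. Let $\theta$ minimize $\cL_k+\lambda_k\|\cdot\|_1$ among vectors supported on $A$, and let $g=\nabla\cL_k(\theta)$. Then:
\begin{itemize}\setlength\itemsep{1pt}
\item[(i)] $\|\theta-\ts\|_2\le C(R+\tau\eta_k)$.
\item[(ii)] $|\langle g,v\rangle|\le C\tau(\gamma+\eta_k)\|v\|_2+\frac14\lambda_k\|v\|_1$ for all $v$.
\item[(iii)] If $\gamma\ge C_2\eta_k$, then $\sum_{j\in S\setminus A}|g_j\ts_j|\ge c_2\tau\gamma R$.
\item[(iv)] In case (a) with $k=N$, $\ c\max\{R,\tau\}\le\hat r(A)\le C\max\{R,\tau\}$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $k$ from $\cL,\lambda,\mu,\eta$. Put $\Delta=\theta-\ts$, $d=\|\Delta\|_2\ge R$, $u=-\ts_{A^c}$ and $\Phi(r)=r\min\{r,\tau\}$. Let
\[
\cD(v)=\cL(\ts+v)-\cL(\ts)-\langle\nabla\cL(\ts),v\rangle\ge0 .
\]

\emph{(i).} Since $u$ is $s$-sparse, (R1) gives $\|Xu\|_k\le2C_1R$. As $\psi_\tau$ is $1$-Lipschitz and bounded by $\tau$,
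\[
\cD(u)\le\min\{\tfrac12\|Xu\|_k^2,\,2\tau\|Xu\|_k\}\le4C_1^2\Phi(R).
\]
Also
\begin{equation}\label{eq:l1}
\|\ts_A\|_1-\|\theta\|_1\le\|\ts\|_1-\|\theta\|_1\le2\sqrt s\,d-\|\Delta\|_1 .
\end{equation}
Compare the objective at $\theta$ with its value at $\ts_A=\ts+u$. Using \eqref{eq:l1}, and (R2) for both $u$ and $\Delta$, we get
\begin{equation}\label{eq:basic}
\cD(\Delta)+\tfrac12\lambda\|\Delta\|_1\le4C_1^2\Phi(R)+3C_\lambda\tau\eta d .
\end{equation}
Since $\Phi(R)\le\tau d$, this implies $\mu\|\Delta\|_1\le(c_1/2+6\eta)d\le c_1d$. So (R3) applies to $\Delta$, and $\|X\Delta\|_k\le2C_1d$ by (R1).

If $|\xi|\le\tau/2$, comparison of second derivatives in $z$ shows that
\[
\rho_\tau(\xi-z)-\rho_\tau(\xi)+\psi_\tau(\xi)z\ge\rho_{\tau/2}(z)\ge\Phi(|z|)/4 .
\]
Therefore $\cD(\Delta)\ge\beta c_1^2\Phi(d)/4$. Insert this in \eqref{eq:basic} and use $d\,\Phi(R)\le R\,\Phi(d)$. Either $d\le CR$, or $\min\{d,\tau\}\le C\tau\eta$. In the second case $d\le C\tau\eta$, because $\eta_\star$ is small.

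\emph{(ii).} By Cauchy--Schwarz, $|\langle g-\nabla\cL(\ts),v\rangle|\le\min\{\|X\Delta\|_k,2\tau\}\|Xv\|_k$. The minimum is at most $C\tau(\gamma+\eta)$ by (i). Apply (R1) and (R2). The total coefficient of $\|v\|_1$ is at most $3C_1\tau\mu\le\lambda/4$.

\emph{(iii).} First-order optimality gives $\langle g,\theta-\ts_A\rangle\le\lambda(\|\ts_A\|_1-\|\theta\|_1)$. Convexity gives $\langle g,\Delta\rangle\ge\cD(\Delta)+\langle\nabla\cL(\ts),\Delta\rangle$. Subtracting, and using \eqref{eq:l1} and (R2),
\[
\langle g,u\rangle\ge\cD(\Delta)-3C_\lambda\tau\eta d\ge\tau d\bigl(\beta c_1^2\gamma/4-3C_\lambda\eta\bigr).
\]
This proves (iii) with $c_2=\beta c_1^2/8$ and $C_2=3C_\lambda/c_2$.

\emph{(iv).} By (R3), at least $\beta N$ residuals have modulus at least $c_1d-\tau/2$. Thus $\hat r(A)\ge\max\{\tau,c_1R-\tau/2\}$. By (R4) and Markov's inequality, at most $3\beta N/4$ residuals have modulus above $\tau/2+2\|X\Delta\|_N/\sqrt\beta$. The upper bound now follows from (i).
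\end{proof}

The initial set $A$ has at least $s$ elements, since $9mp/M=\min\{9m,9p/L\}\ge s$. So $|S\setminus A|\le|A\setminus S|$, and hence $\|\tilde\theta_{S\setminus A}\|_2\le\|\tilde\theta_{A\setminus S}\|_2$. It follows that $R\le2\|\tilde\theta-\ts\|_2$.

Let $\mathcal E$ be the event that the first $N$ rows are regular and, if $\eta_m\le\eta_\star$, so are the first $m$. On $\mathcal E$, Lemma~\ref{lem:fit}(i) applied to the pilot shows that throughout the algorithm
\begin{equation}\label{eq:pilot}
R\le C\tau\eta_m\qquad\text{if }\eta_m\le\eta_\star .
\end{equation}

In the rest of this subsection the permuted data are fixed in $\mathcal E$ and the cap is removed. Probabilities refer to the batches. Statements about a single round are conditional on the earlier rounds, and $g=\nabla\cL_N(\hth(A))$. A column $j\notin A$ is called \emph{light} if $|g_j|\le h/2$, and \emph{heavy} otherwise.

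\begin{lemma}[One column]\label{lem:test}
\leavevmode
\begin{itemize}\setlength\itemsep{1pt}
\item[(i)] A light column survives $a$ batches with probability at most $2^{-a/2}$. The number $G$ of batches it uses satisfies $\E e^{G/4}\le e^3$.
\item[(ii)] A column with $|g_j|\ge2h$ is dropped with probability at most $2\exp(-\ell g_j^2/(136\nu^2))$.
\end{itemize}
\end{lemma}

\begin{proof}
The $Z_k$ are i.i.d.\ with mean $-g_j$. By (R1), $\E Z_k^2\le\tau^2\|Xe_j\|_N^2\le\nu^2$.

(i) By the inequalities of Chebyshev and Markov, the counter rises with probability at most $4\nu^2/(\ell h^2)+1/16\le1/8$. Surviving $a$ batches requires at least $a/2$ rises, which has probability at most $2^a8^{-a/2}=2^{-a/2}$. Hence $\E e^{G/4}\le\sum_{a\ge1}e^{a/4}2^{-(a-1)/2}\le e^3$.

(ii) By symmetry assume that $z=\E Z_k\ge2h$. As in the self-normalized bounds of \citet{bercu}, we use $e^{w-w^2/2}\le1+w+w^2/2$. This holds for all real $w$, because the derivative of $\log(1+w+w^2/2)-w+w^2/2$ has the sign of $w$. It gives
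\[
\E e^{-uZ_k-u^2Z_k^2/2}\le e^{-uz+u^2\nu^2/2}\qquad(u>0).
\]
When the counter falls, $\sum_k(uZ_k+u^2Z_k^2/2)\le\ell(uh+8u^2\nu^2)$. Markov's inequality with $u=(z-h)/(17\nu^2)$ bounds the probability of a fall by
\[
\exp\bigl(-\ell(z-h)^2/(34\nu^2)\bigr)\le\exp\bigl(-\ell z^2/(136\nu^2)\bigr)=:q.
\]
By the gambler's ruin formula, the counter ever reaches $0$ with probability at most $\min\{1,q/(1-q)\}\le2q$.
\end{proof}

\begin{lemma}[One round]\label{lem:progress}
There are constants $C_3\ge\max\{1,C_2\}$ and $c_3\le1/2$ with the following property. Suppose that $W\subset S$ and $b>0$ satisfy
\[
\|\ts_{S\setminus(A\cup W)}\|_1\le\sqrt b\,R,\qquad
\gamma\ge C_3\eta_N,\qquad R\ge C_3\|\ts_W\|_2,\qquad \ell\gamma^2\ge C_3b .
\]
Then, except with probability $\exp(-c_3\ell\gamma^2)$, the round is \emph{productive}: it multiplies $R^2$ by at most $1-c_3$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:fit}(ii) with $v=g_S$, together with $\gamma\ge\eta_N$, gives $\|g_S\|_2\le C_4\tau\gamma$. Here $C_4$ does not depend on $C_3$. Put $\Gamma=\max\{2,18C_4/c_2\}$ and $U=\{j\in S\setminus A:|g_j|\ge\Gamma h\}$. Treating the indices in $W$ separately,
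\[
\sum_{j\in S\setminus(A\cup U)}|g_j\ts_j|\le C_4\tau\gamma\|\ts_W\|_2+\Gamma h\sqrt{\min\{b,s\}}\,R .
\]
Moreover $h\sqrt{\min\{b,s\}}\le\max\{C_\lambda\tau\eta_N,8\nu\sqrt{b/\ell}\}\le C\tau\gamma/\sqrt{C_3}$. For large $C_3$ the displayed sum is therefore at most $c_2\tau\gamma R/4$. Lemma~\ref{lem:fit}(iii) then yields
\begin{equation}\label{eq:U}
\sum_{j\in U}|g_j\ts_j|\ge\tfrac34c_2\tau\gamma R .
\end{equation}

Let $U'\subset U$ be the set of dropped columns, and put $a_j=\ell g_j^2/(272\nu^2)$. For $j\in U$ we have $a_j\ge\Gamma^2/5$. The events $\{j\in U'\}$ are independent, and by Lemma~\ref{lem:test}(ii) their probabilities are at most $2e^{-2a_j}$. Thus
\[
\E\exp\Bigl(\sum_{j\in U'}a_j\Bigr)\le\prod_{j\in U}(1+2e^{-a_j})\le e^{2|U|}\le\exp\Bigl(\frac{10}{\Gamma^2}\sum_{j\in U}a_j\Bigr).
\]
With $w=\ell\tau^2\gamma^2/(272\nu^2)$, Markov's inequality gives
\[
\Prob\bigl(\|g_{U'}\|_2>c_2\tau\gamma/4\bigr)\le\exp\Bigl(-w\Bigl(\frac{c_2^2}{16}-\frac{10C_4^2}{\Gamma^2}\Bigr)\Bigr)\le e^{-c_2^2w/32}.
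\]
Outside this event, \eqref{eq:U} and Cauchy--Schwarz give $C_4\tau\gamma\|\ts_{U\setminus U'}\|_2\ge c_2\tau\gamma R/2$. So the admitted columns remove at least a fraction $c_2^2/(4C_4^2)$ of $R^2$.
\end{proof}

Let $D$ be the least integer with $(1-c_3)^D\le1/4$, so that $D$ productive rounds at least halve $R$. We take $\eta_\star\le1/C_3$.

A signal may have many scales, and a single scale may require batches of size $s$. The next lemma shows that all the scales together still cost only $O(s+t)$.

\begin{lemma}[Reaching the noise level]\label{lem:phase1}
Except with probability $e^{-t}$, we have $R\le\tau$ at the end of Phase~I.
\end{lemma}

\begin{proof}
In case (b) this follows from \eqref{eq:pilot}, so assume (a). Let the loop of Phase~I run without its limit $m$, and stop it as soon as $R\le\tau$. It suffices to show that the batch sizes used sum to at most $C(s+t)$, since $m\ge C_0(s+t)$.

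\textit{Step 1 (Epochs).}
The restarts divide the run into epochs. Let $A_e$ and $R_e>\tau$ be the values of $A$ and $R$ at the start of epoch $e$. The scale $r\ge\tau$ at least halves at every restart, so the number of epochs is bounded in terms of the data. Lemma~\ref{lem:fit}(iv) gives
\begin{equation}\label{eq:decay}
R_f\le C2^{e-f}R_e\qquad(f\ge e).
\end{equation}
Every round of epoch $e$ starts with $\hat r(A)>\hat r(A_e)/2$ and $R>\tau$. By the same lemma, it starts with $R\ge c_5R_e$ for a constant $c_5\le1$. An epoch therefore contains at most a constant number $D_0$ of productive rounds.

\textit{Step 2 (Cost of an epoch).}
Let $T_e$ be the sum of the batch sizes in epoch $e$, and put
\[
b_e=\|\ts_{A_e^c}\|_1^2/(c_5R_e)^2\ge1 .
\]
Lemma~\ref{lem:progress}, with $W=\emptyset$ and $\gamma=1$, applies to every round of the epoch that has $\ell\ge C_3b_e$. If $T_e\ge2^{a+D_0}$, the epoch contains the $D_0+1$ rounds with $\ell=2^a,\dots,2^{a+D_0}$, and one of them is unproductive. Hence, conditionally on the earlier epochs,
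\[
\Prob(T_e\ge2^{a+D_0})\le(D_0+1)e^{-c_32^a}\qquad\text{for integers $a$ with }2^a\ge C_3b_e .
\]
Integrating this tail bound shows that the conditional expectation of $e^{cT_e}$ is at most $e^{Cb_e}$. The partial products of $e^{cT_e-Cb_e}$ thus form a supermartingale. Except with probability $e^{-t}$, we get $c\sum_eT_e\le C\sum_eb_e+t$.

\textit{Step 3 (Summing over epochs).}
Let $s_f=|S\cap(A_{f+1}\setminus A_f)|$, with $A_{f+1}=[p]$ for the last epoch. Then $\sum_fs_f\le s$ and $\|\ts_{A_e^c}\|_1\le\sum_{f\ge e}\sqrt{s_f}\,R_f$. By \eqref{eq:decay} and Cauchy--Schwarz, on every sample path,
\[
\sum_eb_e\le C\sum_e\Bigl(\sum_{f\ge e}2^{e-f}\sqrt{s_f}\Bigr)^2\le2C\sum_e\sum_{f\ge e}2^{e-f}s_f\le4Cs.\qedhere
\]
\end{proof}

\begin{lemma}[Number of reads]\label{lem:cost}
The first fit $\hth(A)$ is available after at most $13mp$ reads. If $mL\le p$ or $t+m\omega^2\le sL$, the whole run uses at most $C_Bmp$ reads, except with probability $e^{-t}$.
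\end{lemma}

\begin{proof}
The pilot reads $mp$ design entries. The responses cost $N\le3mp$ reads, and the initial columns cost at most $9mp$.

Put $\bar\eta=\min\{1,\eta_m\}$. By \eqref{eq:pilot} and $\gamma\le1$, every round has $\gamma+\eta_N\le C\bar\eta$. Suppose that a round has $q$ heavy columns. Apply Lemma~\ref{lem:fit}(ii) to the vector of signs of $g$ on these columns. Since $\lambda_N\le h$, we get $qh/2\le C\tau\bar\eta\sqrt q+qh/4$, and so $q\le C\ell\bar\eta^2$. Testing and admitting any one column takes at most $6M$ reads. By \eqref{eq:sumell}, heavy columns cost at most $CmM\bar\eta^2$ in total.

A light column that uses $G$ batches costs at most $2\ell G$, since admission implies $\ell G\ge N$. Lemma~\ref{lem:test}(i) and Jensen's inequality give $\E e^{\ell G/(4m)}\le e^{3\ell/m}$. Multiply these bounds over columns, and then conditionally over rounds. By \eqref{eq:sumell}, the sum $Y$ of all the products $\ell G$ satisfies $\E e^{Y/(4m)}\le e^{27Dp}$. Except with probability $e^{-t}$, light columns therefore cost at most $8m(27Dp+t)$.

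It remains to check that $M\bar\eta^2$ and $t$ are $O(p)$. If $mL\le p$, then $M=p$ and $t\le m\le p$. Otherwise $M=mL$ and $t+m\omega^2\le sL$. In that case $m\eta_m^2\le4sL$, so $M\bar\eta^2\le4sL^2\le36p$ and $t\le sL\le9p$.
\end{proof}

\subsection{Main Rate and Minimax Optimality}

\begin{theorem}[Finite-sample rate]\label{thm:main}
Under Assumptions~\ref{as:design}--\ref{as:size}, SCS reads at most $C_Bmp$ entries, and with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\hth-\ts\|_2\le C\tau\left(\sqrt{\frac{s+\log(1/\delta)}{m}}+\sqrt{\frac{sL}{n}}\right).
\end{equation}
\end{theorem}

\begin{proof}
The cap enforces the bound on the reads. We work on $\mathcal E$ and prove \eqref{eq:main} with $C\tau\omega$ added to the right side.

\textit{Step 1 (When the pilot suffices).}
Suppose that $t+m\omega^2>sL$. Then $\eta_m\le2(\sqrt{t/m}+\omega)\le\eta_\star$. By \eqref{eq:pilot} and Lemma~\ref{lem:fit}(i), every fit $\hth(A)$ has error at most $C\tau\eta_m$, as required. The first fit is always completed because we take $C_B\ge13$.

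In the opposite case, Lemma~\ref{lem:cost} shows that the cap is inactive except with probability $e^{-t}$. It remains to analyse the run without the cap.

\textit{Step 2 (Phase II).}
By Lemma~\ref{lem:phase1}, Phase~II starts with $R\le\tau$, except with probability $e^{-t}$. Put
\[
r_\star=C_6\tau\bigl(\sqrt{(s+t)/m}+\eta_N\bigr),\qquad C_6\ge C_3 .
\]
Consider a round at level $a$ that starts with $2^ar_\star<R\le\tau$. It has $\gamma\ge C_3\eta_N$ and $\ell\gamma^2\ge2^aC_6^2(s+t)$, so Lemma~\ref{lem:progress} applies with $W=\emptyset$ and $b=s$. For $C_6$ large, the probability that some such round is unproductive is at most
\[
D\sum_{a\ge0}\exp\bigl(-c_3C_6^22^a(s+t)\bigr)\le e^{-t}.
\]
Suppose that none is. Before level $H$ we have $R\le\tau\le2^{H+1}r_\star$. If $R\le2^{a+1}r_\star$ before level $a$, then either $R$ falls to $2^ar_\star$ during that level, or all its $D$ rounds are productive and halve $R$. In both cases $R\le2^ar_\star$ afterwards. By induction, $R\le r_\star$ at the end of Phase~II.

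\textit{Step 3 (Conclusion).}
Phase~III cannot increase $R$. Lemma~\ref{lem:fit}(i) and \eqref{eq:eta} give the bound. The failure probability is at most $\Prob(\mathcal E^c)+3e^{-t}\le11e^{-t}\le\delta$.
\end{proof}

\begin{remark}
Running SCS with $\lfloor m/C_B\rfloor$ in place of $m$ gives the same rate from at most $mp$ reads. Take $L=\lceil\log(ep/s)\rceil$. Up to constants, the size condition in \eqref{eq:old} implies Assumption~\ref{as:size}, and \eqref{eq:main} never exceeds \eqref{eq:old}. For $n\ge mL$, the error is $O(\tau\sqrt{(s+\log(1/\delta))/m})$. This is the rate of an oracle that has $m$ rows and knows $S$. At constant confidence, $m=\lceil n/L\rceil$ gives the full-sample rate from $O(np/L)$ entries.
\end{remark}

The term in $m$ is caused only by coefficients too small for the screening to detect.

\begin{theorem}[Signal-dependent rate]\label{thm:instance}
Suppose that Assumptions~\ref{as:design}--\ref{as:size} hold and $mL\le p$. For a suitable constant $C_7$, let
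\[
u=C_7\tau\sqrt{(t+\log m)/m},\qquad W=\{j\in S:|\ts_j|<u\}.
\]
With probability at least $1-\delta$, the same estimator satisfies
\begin{equation}\label{eq:instance}
\|\hth-\ts\|_2\le C\tau\sqrt{\frac{sL+\log(1/\delta)}{\min\{n,p\}}}+C\|\ts_W\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
Here $N=\min\{n,p\}$. Work on $\mathcal E$. By Lemmas~\ref{lem:phase1} and~\ref{lem:cost}, at a cost $2e^{-t}$ in probability, we may consider the run without the cap and assume that Phase~III starts with $R\le\tau$.

Call $A$ \emph{unfinished} if $R>C_3(\tau\eta_N+\|\ts_W\|_2)$. An unfinished set misses an index of $S\setminus W$, so $R\ge u$. With $b=R^2/u^2\ge1$ we have $\|\ts_{S\setminus(A\cup W)}\|_1\le R^2/u=\sqrt b\,R$. Since $H\le2\log m$, for large $C_7$ we also have
\[
\ell\gamma^2=b\,\ell u^2/\tau^2\ge b\,C_7^2(t+\log m)/H\ge C_3b .
\]
By Lemma~\ref{lem:progress}, a round that starts unfinished is unproductive with conditional probability at most $\exp(-c_3C_7^2(t+\log m)/H)$.

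After $DH$ productive rounds, $R\le2^{-H}\tau\le2\tau/m<u$. So if the final set is unfinished, at least $DH$ of the $2DH$ rounds started unfinished and were unproductive. For large $C_7$ this has probability at most
\[
4^{DH}\exp\bigl(-c_3C_7^2D(t+\log m)\bigr)\le e^{-t}.
\]
Otherwise Lemma~\ref{lem:fit}(i) bounds the error by $C(\tau\eta_N+\|\ts_W\|_2)$.
\end{proof}

Let $\mathcal P$ be the class of models \eqref{eq:model} with i.i.d.\ rows $x_i\sim\mathcal N(0,I_p)$ and independent i.i.d.\ centred noise of variance at most $\sigma^2$.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Let $s\le p/2$ and $1\le m\le n$. Consider any procedure that sees all $n$ responses, reads at most $mp$ design entries and outputs $\check\theta$. There is an absolute constant $c>0$ such that the following hold.
\begin{itemize}
\item[(i)] For every $\delta$ with $e^{-m}\le\delta\le1/8$, under some model in $\mathcal P$, with probability at least $\delta$,
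\[
\|\check\theta-\ts\|_2\ge c\sigma\left(\sqrt{\frac{s+\log(1/\delta)}{m}}+\sqrt{\frac{s\log(ep/s)}{n}}\right).
\]
\item[(ii)] Suppose that the design entries read lie in at most $m$ adaptively chosen rows, or that their positions depend only on the responses and on independent random numbers. Then, under some model in $\mathcal P$, with probability at least $1/8$,
\[
\|\check\theta-\ts\|_2\ge c\sigma\sqrt{s\log(ep/s)/m}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\xi$ have the Laplace density $f(u)=\sigma^{-1}e^{-2|u|/\sigma}$, whose variance is $\sigma^2/2$. Let $Z\sim\mathcal N(0,1)$ be independent of $\xi$. If $\tilde f$ is the convolution of $f$ with any probability measure, then $\log\tilde f$ is $(2/\sigma)$-Lipschitz.

Let $\mathsf G$ be a standard Gaussian measure, and let $\mathsf T$ have density proportional to $z\mapsto\tilde f(w-v^\top z)$ with respect to $\mathsf G$. For a $\Lambda$-Lipschitz function $U$, Gaussian concentration gives $\log\E_{\mathsf G}e^{U-\E_{\mathsf G}U}\le\Lambda^2/2$. The Gaussian logarithmic Sobolev inequality gives $\KL(\mathsf T\|\mathsf G)\le\frac12\E_{\mathsf T}\|\nabla\log(d\mathsf T/d\mathsf G)\|_2^2$ \citep[Chapter~5]{blm}. Respectively, these imply
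\begin{equation}\label{eq:tilt}
\KL(\mathsf G\|\mathsf T)\le2\|v\|_2^2/\sigma^2,\qquad \KL(\mathsf T\|\mathsf G)\le2\|v\|_2^2/\sigma^2,
\end{equation}
uniformly in $w$. Below, laws refer to everything that the procedure observes, including its random numbers.

\textit{Step 1 (Hiding a coordinate in the noise).}
Fix $a>0$, a sign $\zeta$ and a vector $\theta$ with $\theta_j=0$. Let $P_{\theta,j,\zeta}$ have parameter $\theta+\zeta ae_j$ and noise $\xi$. Let $P^\circ_\theta$ have parameter $\theta$ and noise $\xi+aZ$, so that it depends on neither $j$ nor $\zeta$.

The responses and the columns other than $j$ have the same joint law in the two models. Given these, the entries of column $j$ are independent. They are standard normal under $P^\circ_\theta$, and have laws of the form $\mathsf T$ with $|v|=a$ under $P_{\theta,j,\zeta}$. Let $N_j$ be the number of distinct entries read in column $j$. The chain rule, data processing and \eqref{eq:tilt} give
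\begin{equation}\label{eq:kl}
\KL(P^\circ_\theta\|P_{\theta,j,\zeta})\le2a^2\sigma^{-2}\,\E^\circ_\theta N_j,
\qquad \sum_j\E^\circ_\theta N_j\le mp .
\end{equation}

\textit{Step 2 (The term $s/m$).}
Let $a^2=\sigma^2/(32m)$ and use the noise $\xi$. Draw $\ts$ with a uniform support of size $s$ and independent uniform entries $\pm a$ on it. Pick $j$ uniformly from the support and write $\ts=\theta+\zeta ae_j$. Given $\theta$, the index $j$ is uniform on $p-s+1\ge p/2$ values, and $\zeta$ is an independent uniform sign.

By \eqref{eq:kl}, the divergence averaged over $(j,\zeta)$ is at most $4a^2m/\sigma^2=1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$. Under $P^\circ_\theta$, the event $\zeta\check\theta_j\le0$ has average probability at least $1/2$. So the fraction of support coordinates with $\ts_j\check\theta_j\le0$ has mean at least $1/4$, and it is at least $1/8$ with probability at least $1/7$. On that event the error is at least $a\sqrt{s/8}=\frac{\sigma}{16}\sqrt{s/m}$.

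\textit{Step 3 (The confidence term).}
Take $\theta=0$ and $a^2=\sigma^2\log(1/(4\delta))/(2m)\le\sigma^2/2$. Then $P_0^\circ$ belongs to $\mathcal P$. By \eqref{eq:kl}, some $j$ has $\KL(P_0^\circ\|P_{0,j,1})\le\log(1/(4\delta))$. Apply the Bretagnolle--Huber inequality $P(F)+Q(F^c)\ge\frac12e^{-\KL(P\|Q)}$ to $F=\{\|\check\theta\|_2\ge a/2\}$. Under one of the two models, the error is at least $a/2$ with probability at least $\delta$. Also $\log(1/(4\delta))\ge\frac13\log(1/\delta)$.

\textit{Step 4 (Part (ii)).}
For $p<64s$, Step~2 suffices. Otherwise let $\ts=a\mathbf 1_S$ with $S$ uniform of size $s$, and use the noise $\xi$. Under the reference law $P^\circ$, the responses are i.i.d.\ copies of $\xi+a\sqrt s\,Z$ and are independent of the design. The responses have the same law under $P^\circ$ and under every $P_S$.

Given the responses, the rows are independent under $P_S$. The entries of a row indexed by a set $J$ have a law of the form $\mathsf T$ with $v=\ts_J$. For a procedure of the first kind, reveal each row in full when it is first touched. The chain rule and \eqref{eq:tilt} give $\KL(P_S\|P^\circ)\le2a^2sm/\sigma^2$. For the second kind, let $J_i$ index the entries read in row $i$. Then $\KL(P_S\|P^\circ)\le2a^2\sigma^{-2}\E^\circ\sum_i|J_i\cap S|$. In both cases the average $I$ of the divergence over $S$ is at most $2a^2sm/\sigma^2$.

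If two of these parameters lie in one open ball of radius $a\sqrt s/2$, their supports share more than $s/2$ indices. So such a ball has prior mass at most $2^s(s/p)^{s/2}\le(s/p)^{s/3}=:q\le1/4$. Choose $a^2=\sigma^2\log(p/s)/(24m)$, so that $I\le\frac14\log(1/q)$. Fano's inequality gives
\[
\Prob\bigl(\|\check\theta-\ts\|_2<a\sqrt s/2\bigr)\le\frac{I+\log2}{\log(1/q)}\le\frac34 .
\]

\textit{Step 5 (Part (i)).}
Every procedure touches at most $n$ rows. Part (ii) with $n$ in place of $m$ therefore gives the classical term $\sigma\sqrt{s\log(ep/s)/n}$. Take the largest of this bound and those of Steps~2 and~3.
\end{proof}

\begin{remark}
Let $s\le p/2$, $\delta\le1/8$, $C(s+\log(1/\delta))\le m\le n$ and $n\ge Cs\log(ep/s)$. Theorems~\ref{thm:main} and~\ref{thm:lower}(i) then determine the minimax error over $\mathcal P$ at confidence $1-\delta$ and budget $mp$, up to absolute constants. SCS may touch more than $m$ rows, and it adapts to the entries it has read. By part (ii), both features are necessary.
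\end{remark}

\subsection{Bridge to Weighted Row Subsampling}

The estimator in \eqref{eq:old} is a Huber-Lasso on $m$ rows with bounded weights. When the noise is not negligible compared with $\tau$, an estimator of that form attains our rates too. Its weights are calibration weights in the spirit of \citet{deville}, in place of inverse sampling probabilities. They are computed from the output of SCS, with no further reads.

\begin{proposition}[Calibrated weights]\label{prop:bridge}
Suppose that Assumptions~\ref{as:design}--\ref{as:size} hold in case (b), and that $\E|\psi_\tau(\xi_i)|\ge\pi_0\tau$. Let $\bar\theta$ keep the $s$ coordinates of $\hth$ that are largest in modulus, so that $\|\bar\theta-\ts\|_2\le2\|\hth-\ts\|_2$. With probability at least $1-\delta$, a linear program yields weights $w\in[1/2,3/2]^m$ for which $\bar\theta$ is the unique minimizer of
\[
\frac1m\sum_{i\le m}w_i\,\rho_\tau(y_i-x_i^\top\theta)+\lambda_m\|\theta\|_1 .
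\]
\end{proposition}

\begin{proof}
Drop the index $m$ from $\lambda,\mu,\eta$. Except with probability $12e^{-t}$, we have $\mathcal E$, \eqref{eq:main}, and \eqref{eq:smallball} with $k=m$ and $b=|\psi_\tau|/\tau$. The vector $\bar\Delta=\bar\theta-\ts$ is $2s$-sparse, so (R1) gives $\|X\bar\Delta\|_m\le C\tau\eta$. Put $a_i=\psi_\tau(\xi_i-x_i^\top\bar\Delta)x_i/m$. By Cauchy--Schwarz and (R1),
\begin{equation}\label{eq:perturb}
\sum_{i\le m}\bigl|a_i^\top v-\psi_\tau(\xi_i)x_i^\top v/m\bigr|\le C\tau\eta(\|v\|_2+\mu\|v\|_1).
\end{equation}

With $T=\supp(\bar\theta)$, consider the linear feasibility problem
\[
\sum_iw_ia_i=\lambda z,\qquad w\in[\tfrac12,\tfrac32]^m,\qquad z_T=\operatorname{sign}(\bar\theta),\qquad\|z_{T^c}\|_\infty\le\tfrac12 .
\]
If it has no solution, separation of compact convex sets gives $v\ne0$ with
\[
\sum_ia_i^\top v-\tfrac12\sum_i|a_i^\top v|>\tfrac12\lambda\|v\|_1-\tfrac32\lambda\sqrt s\,\|v\|_2 .
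\]
By (R2) and \eqref{eq:perturb}, the first sum is at most $C\tau\eta\|v\|_2+\lambda\|v\|_1/4$. Hence
\[
\tfrac14\lambda\|v\|_1+\tfrac12\sum_i|a_i^\top v|\le C\tau\eta\|v\|_2 .
\]
For large $C_0$, $\eta$ is small and this forces $\mu\|v\|_1\le c_1\|v\|_2$. Then \eqref{eq:smallball} and \eqref{eq:perturb} give $\sum_i|a_i^\top v|\ge(2\beta c_1-C\eta)\tau\|v\|_2$, a contradiction.

For a feasible $w$, moving from $\bar\theta$ to $\bar\theta+v$ raises the objective by at least $\lambda\|v_{T^c}\|_1/2$ plus the nonnegative Bregman divergence of the weighted loss. It remains to treat $v\ne0$ supported on $T$. By (R3), at least $\beta m$ rows have $|\xi_i|\le\tau/2$ and $x_i^\top v\ne0$. At most $C\eta^2m<\beta m$ rows have $|x_i^\top\bar\Delta|\ge\tau/2$. So some row with $x_i^\top v\neq0$ has its residual in $(-\tau,\tau)$, where the loss is strictly convex. The divergence is then positive.
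\end{proof}

\subsection{Adversarial Contamination}\label{sec:cont}

Let $P$ be the law of a clean observation. We consider two models.
\begin{itemize}\setlength\itemsep{1pt}
\item[(H)] The observations are i.i.d.\ from $(1-\varepsilon)P+\varepsilon Q$. Under $Q$ the response is arbitrary, and the covariates, which need not be centred, satisfy $\|x^\top v\|_{\psi_2}\le K\|v\|_2$. Put $\omega=\varepsilon$.
\item[(A)] An adversary sees the clean data and replaces at most $\varepsilon n$ responses before the algorithm draws its random numbers. Put $\omega=\phi(\varepsilon)$, where $\phi(u)=u\sqrt{\log(e/u)}$ and $\phi(0)=0$.
\end{itemize}
Theorem~4.10 of \citet{mittal} is stated for arbitrary $Q$, but its proof applies sub-Gaussian maximal bounds to the contaminated covariates. Model (H) makes that requirement explicit.

\begin{theorem}[Contamination]\label{thm:cont}
Suppose that the clean data satisfy Assumptions~\ref{as:design}--\ref{as:size} and that $\omega\le1/C_0$. In either model, Theorems~\ref{thm:main} and~\ref{thm:instance} hold with $C\tau\omega$ added to the error bounds. The algorithm uses neither $\varepsilon$ nor $\delta$.
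\end{theorem}

\begin{proof}
In (R3) and (R4), interpret $\xi_i$ as $y_i-x_i^\top\ts$ computed from the observed data. The proofs of both theorems allow a general $\omega$ and use the data only through $\mathcal E$. It therefore suffices to prove Lemma~\ref{lem:regular} with failure probability $6e^{-t}$, which brings the total to $15e^{-t}\le\delta$. We take $C_1$ large enough from the outset to cover this proof.

The first $k$ rows differ from a clean i.i.d.\ sample on a set $O$ whose size is binomial or hypergeometric. In both cases $\E e^{|O|}\le e^{(e-1)\varepsilon k}$. So $|O|\le o:=\lfloor2\varepsilon k+t\rfloor\le2\eta_kk$, except with probability $e^{-t}$. For the clean sample we proved (R3) and (R4) with the fractions $2\beta$ and $\beta/4$. Both properties thus survive when $2\eta_\star\le\beta/4$. The proof of (R1) is unchanged, since it did not use centring. For (R2) we verify \eqref{eq:scored} with the same $d$.

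In model (H), the summands of the gradient are i.i.d.\ and $\tau K$-sub-Gaussian, and their mean has Euclidean norm at most $C\tau\varepsilon$. Centring them and applying \eqref{eq:net} gives \eqref{eq:scored}.

In model (A), the gradient changes by $k^{-1}\sum_{i\in O}\alpha_ix_i$ with $|\alpha_i|\le2\tau$. By convexity it suffices to bound signed sums over sets of size $o$, and there are at most $(2ek/o)^o$ of these. By \eqref{eq:net} and a union bound, except with probability $e^{-t}$, the change has $\|\cdot\|_{(d)}$-norm at most
\[
\frac{C\tau}{k}\sqrt{o\bigl(dL+t+o\log(2ek/o)\bigr)}\le C\tau\bigl(\eta_k+\phi(o/k)\bigr).
\]
On $[0,1]$ the function $\phi$ is increasing and subadditive, and $\phi(u)\le\sqrt u$. Hence $\phi(o/k)\le2\phi(\varepsilon)+\sqrt{t/k}\le2\eta_k$, which gives \eqref{eq:scored}.
\end{proof}

\begin{remark}
In model (A), the contamination term equals the one that \citet{sasai} obtain from the full design. We do not claim that its logarithmic factor is optimal.
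\end{remark}

\section{Conclusion}

For sparse regression with finite-variance noise, the factor $\log p$ in the subsampling error comes from reading every column equally often. Sequential screening removes it from the rate and from the required budget, and a logarithm remains only in the full-sample term. The resulting bound is minimax optimal up to constants among all procedures that read the same number of entries. The results are theoretical: we have not optimized the constants or run experiments, and the optimality concerns entries read rather than running time.

\paragraph{Future directions.}
First, the tuning uses bounds on $K$, $\kappa$ and the noise scale, and a fully data-driven version would be useful. Second, we do not know how few rounds of adaptivity suffice for the optimal rate. Third, the analysis uses the data only through (R1)--(R4), so an extension to mixing sequences reduces to verifying these four properties.

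\end{document}
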